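# Displacement Convex Implicit Models Are Point Clouds or Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known global guarantee for learning with the 1-Wasserstein distance assumes that the model family is displacement convex. We determine which families meet this assumption when the generator can rescale and shift each of its outputs. In dimension two or more, the closed ones are the uniform $n$-point clouds and the whole space of distributions. No density or extra moment is assumed. The same classification holds for the $p$-Wasserstein distance over the $\ell_\beta$ norm, $1<\beta<\infty$, exactly when $p\neq\beta$. It rules out ReLU generators of any fixed size, and a companion result rules out uniformly Lipschitz generators.

## 1 Introduction

An implicit generative model is a family $\mathcal F$ of distributions, each obtained by passing a latent variable through a generator $G_\theta$. Bottou, Arjovsky, Lopez-Paz and Oquab [3] proposed to study learning through the shape of $\mathcal F$ rather than through its parametrization. They note that a smooth generator cannot follow the mixtures of two separated distributions [3, Example 6.4], whereas displacement geodesics move samples continuously and seem better suited to it. They then prove that the high level sets of $P\mapsto W_1(Q,P)$ are connected on every displacement convex family [3, Theorem 6.9]. Which implicit models are displacement convex?

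Experience with $W_2$ suggests that there are many. The Gaussians form such a family [6], as do the product distributions and the distributions with a given copula [4]. The known negative results concern particular families. Displacement geodesics need not preserve the convexity of supports [7], or even their connectedness [5, Proposition 5.1]. Closest to our work, Alfonsi and Jourdain [1] show that the coordinatewise coupling of distributions with a common copula is no longer optimal in general once the cost $\|x-y\|_\beta^p$ has $p\neq\beta$. These results do not say what must be added to a family in order to make it convex.

We answer the question under one structural assumption: each output coordinate has its own gain and bias. This holds for every network with a fully connected affine last layer, and also for much smaller models such as the diagonal Gaussians. For $W_1$, and for every Euclidean $W_p$ with $p\neq2$, a closed family with at least two random outputs then has only two ways of being displacement convex:

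- It consists of all uniform distributions on $n$ points, for a fixed $n$.
- It contains every distribution on these outputs.

Apart from point clouds, displacement convexity is therefore exactly as demanding as mixture convexity.

Section 2 states the classification. Section 3 extracts two operations on random variables from degenerate geodesics. Section 4 shows that these operations generate everything. Section 5 returns to neural generators and treats the case of bounded gains.

## 2 Displacement convex families

### 2.1 Setup

Fix $1\le p<\infty$ and $1<\beta<\infty$. We equip $\mathbb R^d$ with the $\ell_\beta$ norm $\|\cdot\|$ and the canonical basis $e_1,\dots,e_d$. The space $\mathcal P^p$ of distributions with a finite $p$-th moment carries the distance
$$W_p(P_0,P_1)^p=\min_{X\sim P_0,\;Y\sim P_1}\mathbb E\|X-Y\|^p .$$
The Euclidean case of [3, Theorem 6.9] is $p=1$, $\beta=2$. We write $X\in\mathcal F$ when the distribution of $X$ belongs to $\mathcal F$.

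A family $\mathcal F\subset\mathcal P^p$ is *displacement convex* when any two of its members are joined by at least one displacement geodesic that stays in $\mathcal F$. Our proofs only use the following consequence, which also follows from the weak definition of these geodesics in [3, Definition 5.7].

> **(M)** Any $X,Y\in\mathcal F$ admit an optimal coupling such that $(X+Y)/2\in\mathcal F$.

We need two standard facts [8, Chapters 4–6]. First, any two points $(x,y)$, $(x',y')$ in the support of an optimal coupling satisfy
$$\|x-y\|^p+\|x'-y'\|^p\le\|x-y'\|^p+\|x'-y\|^p. \tag{1}$$
Second, the couplings of two fixed members of $\mathcal P^p$ form a compact set for $W_p$. A *limit coupling* will mean a subsequential limit in this set. Each point of its support is a limit of points of the approximating supports.

Throughout, $U$ is uniform on $(0,1)$. For $g\in L^p(0,1)$, we denote by $g^\uparrow$ the quantile function of $g(U)$. The map $g\mapsto g^\uparrow$ is 1-Lipschitz on $L^p$.

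Two real random variables are *comonotone* when $(x-x')(y-y')\ge0$ for all points $(x,y),(x',y')$ in the support of their joint distribution. Equivalently, they are distributed as $(q(U),r(U))$, where $q$ and $r$ are their quantile functions. Comonotonicity passes to limit couplings, and comonotone variables with the same distribution are almost surely equal.

### 2.2 Gains and biases

**Definition 2.1.** A family is *adjustable* when it is stable under $X\mapsto DX+b$ for every real diagonal matrix $D$ and every $b\in\mathbb R^d$. It is *weakly adjustable* when this holds for the diagonal matrices with entries in $[-1,1]$. A coordinate is *active* when it is not almost surely constant under some member of the family.

Inactive coordinates can be set to zero and dropped. This preserves closedness, adjustability and (M).

**Example 2.2.** Let $\mathcal U_n$ be the family of *point clouds* $\frac1n\sum_{k=1}^n\delta_{x_k}$, where the $x_k$ need not be distinct. It is closed and adjustable. By Birkhoff's theorem, some optimal coupling of two clouds is a permutation, so $\mathcal U_n$ is displacement convex.

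### 2.3 The classification

**Theorem 2.3.** *Let $d\ge2$ and $p\neq\beta$. Let $\mathcal F\subset\mathcal P^p$ be closed and adjustable, with all coordinates active. The following are equivalent:*

*i) $\mathcal F$ is displacement convex;*

*ii) $\mathcal F$ satisfies (M);*

*iii) $\mathcal F=\mathcal U_n$ for some $n\ge2$, or $\mathcal F=\mathcal P^p$.*

The implications (iii)⇒(i)⇒(ii) are clear. Sections 3 and 4 prove (ii)⇒(iii).

**Remark 2.4.** Gaussians show that the hypotheses are needed.

- When $p=\beta$, the cost is a sum over coordinates, and the diagonal Gaussians are displacement convex. The same holds for every $p$ when $d=1$.
- A single gain shared by all outputs is not enough, because the isotropic Gaussians are displacement convex for all $p$ and $\beta$. Two of them differ by a translation, which is optimal by Jensen's inequality, or by a dilation about some point. The dilation is optimal by the triangle inequality applied to the Dirac mass at that point.

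## 3 Two operations on distributions

### 3.1 Adding

Between two thin, distant and parallel distributions, optimal transport only compares positions along their common long axis.

**Lemma 3.1.** *Let $d\geq 2$, and let $\mathcal F$ be closed, adjustable, and satisfy (M). For all $X,Y\in\mathcal F$ and every $i$:*

*i) there is a coupling with $X_i,Y_i$ comonotone and $X+Y\in\mathcal F$;*

*ii) there is a coupling with $X_i,Y_i$ comonotone and $X+Y-Y_ie_i\in\mathcal F$.*

*Proof.* Fix $j\neq i$. Let $D_\varepsilon$ be diagonal, with entry $\varepsilon$ in position $i$ and $\varepsilon^{2\beta}$ elsewhere. Apply (M) to $D_\varepsilon X$ and $D_\varepsilon Y+e_j$, then undo the gains and the bias. This gives a coupling of $X$ and $Y$ such that $X+Y\in\mathcal F$. It is optimal for the cost
$$\|e_j+D_\varepsilon(y-x)\|^p=1+\tfrac p\beta\,\varepsilon^\beta|y_i-x_i|^\beta+O(\varepsilon^{2\beta}),$$
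where the remainder is locally uniform.

Take a limit coupling as $\varepsilon\to0$. We still have $X+Y\in\mathcal F$, since $\mathcal F$ is closed. By (1), any two points of its support satisfy
$$|y_i-x_i|^\beta+|y'_i-x'_i|^\beta\le|y'_i-x_i|^\beta+|y_i-x'_i|^\beta .$$
Strict convexity of $|\cdot|^\beta$ gives $(x_i-x_i')(y_i-y_i')\ge0$, which proves (i). For (ii), multiply $Y_i$ by $\eta>0$, apply (i), and take a limit coupling as $\eta\to0$. ∎

### 3.2 Folding

The assumption $p\neq\beta$ enters only through the next lemma. Placing two distributions on different axes is an idea from [1]. We use it to fold one distribution about an arbitrary point.

**Lemma 3.2.** *Let $p\neq\beta$, and let $\mathcal F$ be closed, weakly adjustable, and satisfy (M). Let $i\ne j$, and let $s,t$ be real random variables with $se_i\in\mathcal F$ and $te_j\in\mathcal F$. For every $a\in\mathbb R$ there is a coupling such that $|s-a|$ and $t$ are comonotone and $\frac12(se_i+te_j)\in\mathcal F$. This membership also holds when $s$ and $t$ are comonotone.*

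*Proof.* By translation, assume $a=0$. Suppose first that $p<\beta$. Apply (M) to $se_i$ and $(c+t)e_j$, and translate the midpoint. This gives a coupling with $\frac12(se_i+te_j)\in\mathcal F$ that is optimal for the cost $(|s|^\beta+|c+t|^\beta)^{p/\beta}$. Since $x\mapsto x^{p/\beta}$ is strictly concave, (1) implies that $|s|$ and $|c+t|$ are comonotone. In a limit coupling as $c\to+\infty$, the variables $|s|$ and $t$ are comonotone.

When $p>\beta$, strict convexity makes $|s|$ and $-t$ comonotone instead. We then apply the argument to $-t$ and change the sign of coordinate $j$. The last assertion follows by letting $a\to-\infty$. ∎

## 4 Proof of the classification

In this section, $\mathcal F$ satisfies (M) and the hypotheses of Theorem 2.3. Adjustability removes the factor $\frac12$ in Lemma 3.2.

### 4.1 The atoms of the marginals

Let $\mathcal C_i\subset L^p(0,1)$ be the set of nondecreasing functions $q$ such that $q(U)e_i\in\mathcal F$. Since gains may vanish, these are the quantile functions of the $i$-th marginals of the members of $\mathcal F$. By Lemma 3.1, $\mathcal C_i$ is a closed convex cone. It is stable under adding constants and under the reflection $\check q(u)=-q(1-u)$.

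Choose a dense sequence $(r_k)$ in $\mathcal C_i$ and set
$$q_i=\sum_k 2^{-k}(1+\|r_k\|_{L^p})^{-1}r_k\in\mathcal C_i .$$
A *flat* of $q_i$ is a maximal open interval on which $q_i$ is constant. Every $r_k$, hence every member of $\mathcal C_i$, is constant on each flat. Let $S_i$ be the complement of the flats in $(0,1)$. It is nonempty because coordinate $i$ is active. It is symmetric about $1/2$ because $\check q_i\in\mathcal C_i$.

By an *atom* of a random variable $Z$ we mean an event $\{Z=z\}$ of positive probability, up to null sets. The atoms of $q_i(U)$ correspond to the flats of $q_i$. They cannot be split, in the following sense.

**Lemma 4.1.** *Let $i\neq j$ and $X,Y\in\mathcal F$, with $X_j$ distributed as $q_j(U)$. There is a coupling such that $X_i,Y_i$ are comonotone and $Y_j$ is constant on each atom of $X_j$. If $Y_j$ is also distributed as $q_j(U)$, then $X_j$ and $Y_j$ have the same atoms.*

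*Proof.* Let $\kappa(Z)=\sum_z\mathbb P(Z=z)^2=\mathbb P(Z=\tilde Z)$, where tildes denote an independent copy. Apply Lemma 3.1(i) to $X$ and $\varepsilon Y$. The quantile function of $X_j+\varepsilon Y_j$ lies in $\mathcal C_j$, so it is constant on the flats of $q_j$. Therefore
$$\kappa(X_j)\le\kappa(X_j+\varepsilon Y_j)\le\kappa\big((X_j,Y_j)\big)+\mathbb P\big(0<|X_j-\tilde X_j|\le\sqrt\varepsilon\big)+\mathbb P\big(|Y_j-\tilde Y_j|\ge1/\sqrt\varepsilon\big).$$
The last two terms do not depend on the coupling and tend to zero with $\varepsilon$. The function $\kappa$ is weakly upper semicontinuous, being the probability of a closed set. A limit coupling thus satisfies $\kappa((X_j,Y_j))\ge\kappa(X_j)$, which is only possible if $Y_j$ splits no atom of $X_j$. When $\kappa(Y_j)=\kappa(X_j)$, the same inequality shows that $X_j$ splits no atom of $Y_j$. ∎

**Proposition 4.2.** *Either every $q_i$ is strictly increasing, or there is an $n\ge2$ such that the flats of every $q_i$ are the intervals $(\frac{k-1}n,\frac kn)$, $1\le k\le n$.*

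*Proof.* Fix $i\ne j$, and put $s=q_i(U)$ and $t=q_j(U)$. Apply Lemma 4.1 to the comonotone pair and the folded pair given by Lemma 3.2. Their $i$-th coordinates are comonotone with the same distribution, hence equal. On a possibly enlarged probability space, we obtain:

> (∗) For every $a\in\mathbb R$, there is a variable $t'$ that is comonotone with $|s-a|$ and has the same distribution and the same atoms as $t$.

*Step 1: a flat $A$ of $q_j$ that meets $S_i$ contains $S_i$.* Suppose that $S_i$ also has a point $u\geq\sup A$. The case $u\le\inf A$ is symmetric. We can find $x<x'<z$ such that $x,x'$ lie in the support of $s$ given $U\in A$, and $z$ lies in the support of $s$ given $U\notin A$. The choice $a=z/2+(x+x')/4$ gives
$$|x'-a|<|z-a|<|x-a|.$$
By (∗), the event $\{U\in A\}$ equals $\{t'=y\}$ for some $y$. Comonotonicity forces $t'=y$ whenever $|s-a|$ lies strictly between $|x'-a|$ and $|x-a|$. This happens with positive probability outside $\{U\in A\}$, a contradiction.

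*Step 2: $S_i=S_j$.* Suppose that $S_i\not\subset S_j$. By Step 1, $S_i$ lies in a single flat of $q_j$. By symmetry this flat is $(u,1-u)$, with $u>0$ because $S_j\neq\emptyset$. Both $u$ and $1-u$ belong to $S_j\setminus S_i$. By Step 1 with $i$ and $j$ exchanged, the flat of $q_i$ that contains $u$ also contains $1-u$. It then contains $S_i$, which is absurd. Hence $S_i\subset S_j$, and likewise $S_j\subset S_i$. The variables $s$, $t$, $t'$ in (∗) therefore have the same atoms.

*Step 3: the flats, if any, have equal lengths and fill the interval.* Take $a$ with $\mathbb P(s=a)>0$. The event $\{s=a\}$ is an atom of $t'$, and $t'$ takes its smallest value there by comonotonicity. Hence $(0,\mathbb P(s=a))$ is a flat. All flats thus have the length of this first one, and there are finitely many.

If their total length is less than one, the support of $s$ contains a point $a$ of probability zero. For this $a$, the variable $t'$ takes its smallest value exactly on some atom $\{s=x\}$, with $x\neq a$. By comonotonicity it also takes this value on $\{|s-a|<|x-a|\}$. That event has positive probability and is disjoint from the atom, a contradiction. ∎

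### 4.2 A linear space of outputs

We call the two alternatives of Proposition 4.2 the *continuous* and the *discrete* case. Let $L=L^p(0,1)$ in the continuous case. In the discrete case, let $L\simeq\mathbb R^n$ be the space of functions that are constant on the flats. A member of $\mathcal C_i$ is *strict* when it is strictly increasing, as a function or as a vector respectively. For $i\neq j$ and a strict $q\in\mathcal C_i$, define
$$V_{ij}=\{g\in L:\ q(U)e_i+g(U)e_j\in\mathcal F\}.$$

The *fold* of $q$ about $a$ is the map $T$ that ranks the values of $|q-a|$. In the continuous case,
$$T(u)=\operatorname{Leb}\{v:\ |q(v)-a|\le|q(u)-a|\},$$
which preserves Lebesgue measure. In the discrete case we only consider those $a$ for which the $n$ values of $|q-a|$ are distinct, so that $T$ is a permutation.

**Lemma 4.3.** *The set $V_{ij}$ does not depend on the strict function $q$. It is a closed linear subspace of $L$, contains $\mathcal C_j$, and is stable under $g\mapsto g(1-\cdot)$. Moreover:*

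*i) $g^\uparrow\in\mathcal C_j$ for every $g\in V_{ij}$;*

*ii) $r\circ T\in V_{ij}$ for every $r\in\mathcal C_j$ and every fold $T$ of a strict member of $\mathcal C_i$;*

*iii) $(q,g_2,\dots,g_d)(U)\in\mathcal F$ whenever $q\in\mathcal C_1$ is strict and $g_j\in V_{1j}$ for all $j\geq2$.*

*Proof.* Suppose that $q,q'$ are strict and that $q(U),q'(U')$ are comonotone. Then $U=U'$ in the continuous case, and $U,U'$ lie in the same flat in the discrete case. In both cases $g(U)=g(U')$ for every $g\in L$. Lemma 3.1(ii) therefore lets us replace $q$ by $q'$, add two members of $V_{ij}$, and assemble the coordinates in (iii).

The gain of coordinate $j$ gives scalar multiples. Changing the sign of coordinate $i$ and replacing $U$ by $1-U$ gives the reflection. Closedness is inherited from $\mathcal F$, and (i) follows by taking the $j$-th marginal. Lemma 3.2 gives (ii) and the inclusion $\mathcal C_j\subset V_{ij}$. ∎

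The main task is now to show that $V_{ij}=L$.

### 4.3 The discrete case

**Proposition 4.4.** *In the discrete case, $\mathcal F=\mathcal U_n$.*

*Proof.* If $g\in V_{ij}$, then $q_j+\varepsilon g$ is increasing for small $\varepsilon$, so it belongs to $\mathcal C_j$. Hence $\mathcal C_j$ spans $V_{ij}$, and $V_{ij}$ is stable under composition with the folds of $q_i$.

Let $x_1<\dots<x_n$ be the values of $q_i$, and let $\mathbf 1_k$ be the indicator of the $k$-th flat. For $a$ slightly above $(x_1+x_2)/2$, the fold $T$ exchanges the first two flats and fixes the others. Thus $q_j-q_j\circ T\in V_{ij}$ is a nonzero multiple of $\mathbf 1_1-\mathbf 1_2$. For $a$ slightly below $(x_k+x_{k+1})/2$, we have $(\mathbf 1_1-\mathbf 1_2)\circ T=\mathbf 1_k-\mathbf 1_{k+1}$. Since $V_{ij}$ also contains the constants, $V_{ij}=\mathbb R^n$.

By Lemma 4.3(i), $\mathcal C_1$ contains every increasing vector. By Lemma 4.3(iii), $\mathcal F$ contains every $n$-point cloud with distinct first coordinates. Taking the closure gives $\mathcal U_n\subset\mathcal F$.

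Conversely, let $Y\in\mathcal F$. We can add $\varepsilon q_1(U)e_1$ to $Y$ by Lemma 3.1(i). Since $\mathcal U_n$ is closed, we may therefore assume that $Y_1$ has $n$ atoms of probability $1/n$. Apply Lemma 4.1 with $i=1$ and $X=q_1(U)e_1+q_j(U)e_j$. The atoms of $X_j$, $X_1$ and $Y_1$ coincide, so $Y_j$ is a function of $Y_1$. This holds for every $j$, hence $Y\in\mathcal U_n$. ∎

### 4.4 The continuous case

The discrete proof starts from a fold that only moves the two leftmost points. A distribution with two infinite tails has no comparable fold. We first remove one tail by averaging folds.

**Lemma 4.5.** *In the continuous case, each $\mathcal C_i$ contains a strict function $r$ such that $\inf r=0$ and $2r(w)<\sup r\le\infty$ for all $w<1/2$.*

*Proof.* Fix $j\neq i$, and let $T_v$ be the fold of $q_j$ about $q_j(v)$. Every point between $u$ and $v$ is counted in the definition of $T_v(u)$, so
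$$T_v(u)\ge|u-v|.$$
The functions $f_v=q_i\circ T_v$ belong to $V_{ji}$, are jointly measurable in $(u,v)$, and satisfy $f_v^\uparrow=q_i$. For an interval $J\subset(0,1)$, the Bochner average $g_J=|J|^{-1}\int_Jf_v\,dv$ belongs to $V_{ji}$. It is bounded below:
$$g_J(u)\ge\frac1{|J|}\int_Jq_i(|u-v|)\,dv\ge-\frac{2\|q_i\|_{L^1}}{|J|}.$$

By Lebesgue's differentiation theorem for Bochner integrals, there are a point $v$ and intervals $J_k$ with $g_{J_k}\to f_v$ in $L^p$. The functions $\rho_k=g_{J_k}^\uparrow\in\mathcal C_i$ are then bounded below and converge to $q_i$. For sufficiently small weights $c_k>0$, the sum
$$r=\sum_kc_k(\rho_k-\inf\rho_k)$$
is a nonnegative member of $\mathcal C_i$. If it were constant on an interval, so would be every $\rho_k$, and therefore $q_i$. Hence $r$ is strict.

If $r$ is bounded above, replace it by $r+\check r$. Finally, subtract the infimum. Then either $\sup r=\infty$, or $r(w)+r(1-w)=\sup r$ for all $w$. Both cases give the required inequality. ∎

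**Proposition 4.6.** *In the continuous case, $\mathcal F=\mathcal P^p$.*

*Proof.* Fix $i\neq j$ and take $r\in\mathcal C_i$ from Lemma 4.5. For $w<1/2$, let $T_w$ now denote the fold of $r$ about $r(w)$, and put
$$\delta_w=\sup\{u:\ r(u)\le2r(w)\}<1 .$$
Since $r$ is strictly increasing with infimum zero, the following hold:

- $T_w(u)=u$ for $u>\delta_w$, and $T_w(u)\le\delta_w$ for $u<\delta_w$.
- $\delta_w\to0$ as $w\to0$.
- $T_w$ decreases on $(0,w]$, vanishes at $w$, and increases on $[w,1)$. Hence $\{T_w<\delta\}$ is an interval of length $\delta$ containing $w$, for each $0<\delta\le1$.

For $v<1/2$, consider $h_v=q_j-q_j\circ T_v\in V_{ij}$. It has mean zero and vanishes on $(\delta_v,1)$. It is nonzero, being strictly increasing on $(0,v)$. By Lemma 4.3(i), a positive multiple of $h_v^\uparrow$ can be written
$$k_v^+-k_v^-\in\mathcal C_j ,$$
where $k_v^-$ is a nonincreasing probability density supported in $(0,\delta_v]$, and $k_v^+$ is a probability density supported in $[1-\delta_v,1)$.

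Let $\varphi$ be a function in the dual of $L^p$ that annihilates $V_{ij}$. Fix a Lebesgue point $w<1/2$ of $\varphi$. When $v$ is small enough that $\delta_v<1-\delta_w$, we have $k_v^+\circ T_w=k_v^+$. Lemma 4.3(ii) then gives
$$\int_0^1\varphi\cdot(k_v^-\circ T_w)=\int_0^1\varphi\,k_v^+ . \tag{2}$$
The density $k_v^-$ is a mixture of uniform densities on intervals $(0,\delta)$ with $\delta\le\delta_v$. The left side of (2) is therefore a mixture of averages of $\varphi$ over intervals that contain $w$ and have length at most $\delta_v$. Letting $v\to0$ yields
$$\varphi(w)=\lim_{v\to0}\int_0^1\varphi\,k_v^+ . \tag{3}$$

The right side does not depend on $w$, so $\varphi$ is almost everywhere constant on $(0,1/2)$. The function $\varphi(1-\cdot)$ also annihilates $V_{ij}$, so $\varphi$ is constant on $(1/2,1)$ as well. The two constants agree by (3), and they vanish because $V_{ij}$ contains the constants. The Hahn–Banach theorem gives $V_{ij}=L^p(0,1)$.

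By Lemma 4.3(i), $\mathcal C_1$ now contains every nondecreasing function of $L^p$. Any finitely supported distribution is that of $(g_1,\dots,g_d)(U)$ for some step functions with $g_1$ nondecreasing. Replacing $g_1(u)$ by $g_1(u)+\varepsilon u$ gives a member of $\mathcal F$, by Lemma 4.3(iii). Thus $\mathcal F$ is dense in $\mathcal P^p$, and it is closed. ∎

Propositions 4.2, 4.4 and 4.6 complete the proof of Theorem 2.3.

## 5 Consequences for implicit modeling

We keep the assumptions $d\ge2$ and $p\neq\beta$. Model families need not be closed, but adjustability, weak adjustability and (M) all pass to the closure. For (M), optimal couplings of two $W_p$-convergent sequences have a subsequence that converges in $W_p$. Its limit is optimal, and the midpoints converge.

### 5.1 Generators of fixed size

**Corollary 5.1.** *Let $\mathcal F$ be adjustable and displacement convex, with all coordinates active. If one of its members has infinite support, then $\inf_{P\in\mathcal F}W_p(Q,P)=0$ for every $Q\in\mathcal P^p$.*

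*Proof.* Apply Theorem 2.3 to the closure of $\mathcal F$. ∎

Such a model can never be misspecified. This contrasts with the setting that motivates [3], in which the model is simple and cannot represent the data distribution.

**Corollary 5.2.** *Let $\mathcal F$ be adjustable, with at least two active coordinates and a member of infinite support. Suppose that, for some fixed $N$, every member is a mixture of at most $N$ log-concave distributions. Then $\mathcal F$ is not displacement convex.*

*Proof.* Drop the inactive coordinates. Log-concavity is preserved by weak limits [2]. In a convergent sequence of mixtures, the components whose weights stay away from zero are tight. Hence the mixtures of at most $N$ log-concave distributions form a closed set. Log-concave distributions have convex supports, so this set omits the uniform distribution on $N+1$ distinct points. The result follows from Corollary 5.1. ∎

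**Example 5.3.** Consider a ReLU network with $H$ hidden units, an unconstrained affine last layer, and a latent variable that is Gaussian or uniform on a cube. The activation patterns divide the latent space into at most $2^H$ convex cells, on each of which the generator is affine. Restrictions to convex sets and affine images preserve log-concavity [2]. Unless all its generators are constant, this model satisfies the hypotheses of Corollary 5.2 with $N=2^H$. No choice of depth, width or constraint on the hidden weights makes it displacement convex.

### 5.2 Generators with bounded gains

A bound on the Lipschitz constant of the generators only leaves weak adjustability. Displacement convexity then still forces the family to contain a distribution that no continuous generator can produce from a connected latent space.

**Theorem 5.4.** *Let $\mathcal F$ be closed, weakly adjustable, and satisfy (M). If some member has two atomless marginals, then some member has a disconnected support.*

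We use folding to build two opposite chevrons inside $\mathcal F$, and show that their midpoint is torn in two. Gozlan, Malamut and Waldspurger [5, Proposition 5.1] exhibit this tearing for two explicit chevrons and the distance $W_2$.

*Proof.* We work in the plane of the two coordinates and set the others to zero.

Let $s_0$ be the first atomless marginal, with quantile function $q$. Apply (M) to $s_0e_1$ and $-s_0e_1+e_2$. The cost is a strictly convex function of the difference of the first coordinates, so the optimal coupling is comonotone. The first marginal of the midpoint has quantile function $(q+\check q)/2$, and is therefore symmetric and atomless.

Apply Lemma 3.2 with $a=0$ to this marginal and to the second atomless marginal. Apply it again with the sign of the second coordinate reversed before and after. We obtain $X=(s,t)$ and $Y=(s',t')$ in $\mathcal F$ such that:

- $s$ and $s'$ have the same symmetric atomless distribution;
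- $t$ and $t'$ have the same atomless distribution;
- $t$ is a nondecreasing function of $|s|$, and $t'$ is a nonincreasing function of $|s'|$.

The distributions of $X$ and $Y$ are distinct, and both are symmetric about the axis $x_1=0$.

Let $m<M$ be the essential infimum and supremum of $t$. If $(0,y)$ lies in the support of $X$, comonotonicity gives $t\ge y$ almost surely, so $y=m$. Thus the support of $X$ can only meet the axis at $A=(0,m)$. Likewise, that of $Y$ can only meet it at $B=(0,M)$. If $m$ or $M$ is infinite, one of these supports misses the axis and is already disconnected. Assume that both are finite.

For $0<\varepsilon<1$, let $\pi$ be any optimal coupling of $X_\varepsilon=(\varepsilon s,t)$ and $Y_\varepsilon=(\varepsilon s',t')$.

*Step 1: no mass crosses the axis.* Replace $(x_1,y_1)$ by $(\sigma|x_1|,\sigma|y_1|)$, where $\sigma$ is an independent uniform sign. This preserves both marginals by symmetry. It never increases the cost, and it strictly decreases it when $x_1y_1<0$. Hence $x_1y_1\ge0$ on the support of $\pi$.

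*Step 2: for small $\varepsilon$, the pair $(A,B)$ is not in the support of $\pi$.* Otherwise, integrating (1) gives
$$(M-m)^p+W_p(X_\varepsilon,Y_\varepsilon)^p\le\mathbb E\|A-Y_\varepsilon\|^p+\mathbb E\|X_\varepsilon-B\|^p. \tag{4}$$
If $p>1$, the right side tends to $\mathbb E[(t-m)^p+(M-t)^p]<(M-m)^p$, so (4) fails for small $\varepsilon$.

If $p=1$, the right side is $M-m+o(\varepsilon)$ by dominated convergence. Indeed, $m<t<M$ almost surely, and for $h>0$ the quotient $(\|(\varepsilon s,h)\|-h)/\varepsilon$ is bounded by $|s|$ and tends to zero. On the other hand, the 1-Lipschitz map $(x_1,x_2)\mapsto(x_1,\varepsilon x_2)$ shows that $W_1(X_\varepsilon,Y_\varepsilon)\ge\varepsilon W_1(X,Y)$. Since $W_1(X,Y)>0$, (4) fails again for small $\varepsilon$.

*Step 3: the midpoint is torn.* Suppose that its support meets the axis. Then there are points $(x,y)$ in the support of $\pi$ with $x_1+y_1\to0$. By Step 1, both $x_1$ and $y_1$ tend to zero. The second coordinates stay in $[m,M]$, so a subsequence converges, necessarily to $(A,B)$. This contradicts Step 2.

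The support of the midpoint therefore misses the axis, while the midpoint has mass $1/2$ on each side. By (M), one such midpoint belongs to $\mathcal F$. ∎

**Corollary 5.5.** *Fix a latent distribution on a Euclidean space, with connected support and finite $p$-th moment. Let $\mathcal F$ be a weakly adjustable family whose generators have a common Lipschitz constant. If some member has two atomless marginals, then $\mathcal F$ is not displacement convex.*

*Proof.* When a sequence in $\mathcal F$ converges, tightness and the Lipschitz bound make its generators locally bounded. By the Arzelà–Ascoli theorem, the limit also has a Lipschitz generator, and hence a connected support. By Theorem 5.4, the closure of $\mathcal F$ cannot satisfy (M). ∎

## 6 Conclusion

Displacement geodesics move each sample continuously, but they also fold and tear distributions. For the 1-Wasserstein distance, a model with a gain and a bias on each of two or more random outputs is displacement convex only if it consists of point clouds or approximates every distribution on these outputs. For closed models of this kind, the guarantee of [3, Theorem 6.9] thus concerns only $\mathcal U_n$ and the whole space.

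Our arguments do not cover generators whose outputs share their gains, as in a convolutional last layer. They also leave open the classification of the families that are convex along the other minimal geodesics of $W_1$ described in [3, Section 5].

## References

[1] A. Alfonsi and B. Jourdain. A remark on the optimal transport between two probability measures sharing the same copula. *Statistics & Probability Letters*, 84:131–134, 2014.

[2] C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12:239–252, 1974.

[3] L. Bottou, M. Arjovsky, D. Lopez-Paz, and M. Oquab. Geometrical insights for implicit generative modeling. arXiv:1712.07822, 2017.

[4] J. A. Cuesta-Albertos, L. Rüschendorf, and A. Tuero-Díaz. Optimal coupling of multivariate distributions and stochastic processes. *Journal of Multivariate Analysis*, 46:335–361, 1993.

[5] N. Gozlan, H. Malamut, and I. Waldspurger. Functional inequalities along Wasserstein geodesics. arXiv:2609.39252, 2026.

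[6] R. J. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 128:153–179, 1997.

[7] F. Santambrogio and X.-J. Wang. Convexity of the support of the displacement interpolation: counterexamples. *Applied Mathematics Letters*, 58:152–158, 2016.

[8] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
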